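\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\hg}{\hat{g}}
\newcommand{\hH}{\hat{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Fit}{\textsc{Fit}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\allowdisplaybreaks

\title{Private Entropy Estimation Beyond Trees:\\
Optimal Exponents for Markov Random Fields\\ of Unknown Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
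Suppose that every user holds one sample of a $d$-dimensional discrete distribution and sends a server a single $\alpha$-locally private bit. Bravo-Hermsdorff et al.\ showed that if the distribution is a Markov random field on an unknown tree, then a number of users nearly linear in $d$ suffices to estimate its Shannon entropy within $\eps d$. They asked whether efficient estimation remains possible for higher-order models. We show that it does, and determine the optimal dependence on $d$. For fixed $\eps$ and every Markov random field with interactions of order $r$ on an unknown sparse hyperfinite graph, $O(d^{r-1}/\alpha^2)$ users and arithmetic operations suffice. This covers junction trees of any fixed width, planar and minor-free graphs, and lattices. Degrees and interaction strengths may be unbounded, and hard constraints are allowed. The same transcript yields the entropy of any given subset of the variables. The exponent is optimal even for fully interactive protocols, and finding the structure costs at least a factor of order $d$ more. In particular, the sample complexity is $\Theta(d^k/\alpha^2)$ for treewidth $k$ and $\Theta(d/\alpha^2)$ for planar Ising models. For these classes our constant is exponential in a power of $1/\eps$, and we prove that for hyperfinite graphs in general an exponential constant is unavoidable.
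\end{abstract}

\section{Introduction}

The entropy of a population's records measures how much a record reveals about its owner. It is most useful to know when the records are too sensitive to collect. An example, taken from Bravo-Hermsdorff et al.~\cite{BBGMS}, is browser fingerprinting: a record lists $d$ attributes of a device, and one wants to know how identifying a given set of attributes is. In such settings each user should release very little data, and should randomize it first.

Nothing useful can be done for arbitrary distributions on $d$ variables, because the support is exponentially large. The authors of \cite{BBGMS} assumed that the variables interact along an unknown tree. The Chow--Liu identity \cite{ChLi68} then expresses the entropy through the weight of a maximum spanning tree, and this weight can be estimated without finding the tree \cite{CRT}. As a result $\tilde O(d)$ users suffice, although there are about $d^2$ candidate edges. They closed by asking about the higher-order Chow--Liu decomposition, that is, about junction trees. Finding the best such structure is NP-hard \cite{Srebro}, but they suggested that the entropy might still be efficiently estimable.

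The spanning tree argument ends as soon as the graph has cycles. A natural substitute is to discover the graph around a few random vertices, but this is impossible in general. If interactions can be strong, a variable may have many near-copies all over the graph, and a true neighbor cannot be told from a copy. If degrees can be large, a variable may be determined by many neighbors, none of which has a detectable effect alone.

In this paper we estimate the entropy without identifying the graph, even locally. The saving of a factor $d$ turns out to have little to do with trees. It holds for interactions of every order, on every sparse graph that falls into small pieces when a small fraction of its vertices is removed. Such graphs are called \emph{hyperfinite}.

\subsection{Our contributions}

\begin{itemize}[leftmargin=*]
\item A sequentially interactive $\alpha$-locally private algorithm that estimates the entropy of any order-$r$ Markov random field on an unknown sparse hyperfinite graph within $\eps d$ (Theorem~\ref{thm:main}). For fixed $\eps$ it uses $O(d^{r-1}/\alpha^2)$ users and operations, and one bit per user. The potentials are arbitrary nonnegative functions. The server keeps a summary with a constant number of entries, from which it can later estimate the entropy of any given subset of the variables.
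\item A matching lower bound of $\Omega(d^{r-1}/\alpha^2)$ for all locally private protocols, however they interact and whatever functions of the samples they use (Theorem~\ref{thm:lower}). The sample complexity for junction trees of width $k$ is therefore $\Theta(d^k/\alpha^2)$, which answers the question of \cite{BBGMS} for distributions that follow such a model.
\item A lower bound of $2^{\Omega(1/\sqrt\eps)}\,d/\alpha^2$ for a class of Ising models on which our algorithm uses $2^{\poly(1/\eps)}\,d/\alpha^2$ users (Theorem~\ref{thm:exp}). Thus the polynomial dependence on $1/\eps$ known for trees does not extend to hyperfinite graphs.
\item A consequence that does not involve privacy (Corollary~\ref{cor:nonprivate}). For fixed $\eps$, the entropy of an Ising model on an unknown planar graph, at any temperature, can be estimated from $O(\log d)$ samples in time $O(d\log d)$.
\end{itemize}

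\section{Related Work}

Locally private entropy estimation for unstructured distributions was studied recently by Issartel \cite{Issartel}. The cost is polynomial in the support size, and so exponential in $d$ in our setting. Learning a graphical model from complete samples has a long literature, both for bounded treewidth \cite{NB,CG} and for bounded interaction strength \cite{Bresler,KM,HKM}. Zhang et al.~\cite{ZKKW} learn such models under central differential privacy. Our regression subroutine follows theirs in applying the Frank--Wolfe method to a conditional log-likelihood. Burova et al.~\cite{BCLZ} test global properties of tree models using covariance queries.

When the model is \emph{given}, its free energy can be approximated on minor-free graphs by cutting the graph into pieces \cite{JS}. Sublinear-time algorithms exist for given dense models \cite{JKM} and monomer--dimer systems \cite{LZ}. Many parameters of bounded-degree hyperfinite graphs can be estimated with a constant number of neighbor queries \cite{HKNO,NS}. All of these methods need access to the graph, which we do not have.

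We borrow several tools. Our variational formula is dual to the fractional packing inequality for entropy of Madiman and Tetali \cite{MT}. Packing programs are known to be locally solvable \cite{KMW}, and local algorithms give sublinear estimators \cite{PR}. Our bound on weights adapts a classical argument from threshold logic \cite{MTT}. The lower bounds use the hardness of parities in the local model \cite{KLNRS}, the product form of interactive transcripts (see e.g.\ \cite{DR}), and an ill-conditioned triangular $0/1$ matrix of the kind studied by Graham and Sloane \cite{GS}.

\section{Entropy and Markov Random Fields}

Let $V=[d]$, and let $X=(X_1,\dots,X_d)$ take values in $\Sigma^V$, where $|\Sigma|=q\ge2$. We write $X_S$ for the variables in $S\subseteq V$ and $X_{-S}$ for the others. Logarithms are natural, $H$ is Shannon entropy, and $I$ is mutual information. Our algorithm works with the quantity
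\[
g(S)=H(X_S\mid X_{-S}).
\]
It determines all marginal entropies, since $H(X_S)=g(V)-g(V\setminus S)$.

We call $X$ a \emph{Markov random field of order $r$} on a graph $G$ with vertex set $V$ if
\begin{equation}\label{eq:mrf}
\Pr[X=x]\ \propto\ \prod_{e}\psi_e(x_e),
\end{equation}
where $e$ ranges over the cliques of $G$ with at most $r$ vertices and each $\psi_e$ is a nonnegative function. An \emph{Ising model} has $q=r=2$ and positive potentials. A junction tree of width $k$ is a field of order $k+1$ on a graph of treewidth at most $k$. By \eqref{eq:mrf}, for every $Z\subseteq V$ the components of $G-Z$ are conditionally independent given $X_Z$.

A graph is \emph{$(\eta,K)$-hyperfinite} if deleting some set of at most $\eta d$ vertices leaves components with at most $K$ vertices each. We treat $q$ and $r\ge 2$ as constants, so $O(\cdot)$, $\Omega(\cdot)$ and $\poly(\cdot)$ may depend on them.

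\section{Protocols and Evaluation Criteria}

Each of $n$ users holds an independent copy of $X$. The server exchanges messages with the users, and knows neither $G$ nor the potentials. A protocol is \emph{$\alpha$-locally differentially private} if changing one user's sample changes the probability of any transcript by a factor of at most $e^\alpha$. We assume $0<\alpha\le1$. The protocol is \emph{sequentially interactive} if each user is contacted once, and \emph{fully interactive} if users may be revisited. Its \emph{sample complexity} is $n$. For running time we count the arithmetic operations of all parties, including evaluations of $\exp$ and $\log$.

Our algorithms use one kind of message. To \emph{report} a function $f:\Sigma^V\to[-1,1]$, a new user with sample $x$ sends a random sign with mean $\lambda f(x)$, where
\[
\lambda=\frac{e^\alpha-1}{e^\alpha+1}\ge\frac\alpha3 .
\]
This is $\alpha$-locally differentially private because $(1+\lambda)/(1-\lambda)=e^\alpha$.

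\section{Estimating Shannon Entropy of Hyperfinite Markov Random Fields}

For the upper bounds we fix $\eps\in(0,1)$ and an integer $K\ge2$, and assume that
\begin{equation}\label{eq:assume}
G\text{ has average degree at most }K\text{ and is }\Big(\frac{\eps}{10\log q},\,K\Big)\text{-hyperfinite.}
\end{equation}
Set
\[
h=K\log q,\qquad \gamma=\frac{\eps}{50K},\qquad \Delta=\Big\lceil\frac{10Kh}{\eps}\Big\rceil .
\]
A vertex is \emph{heavy} if its degree exceeds $\Delta$. There are at most $Kd/\Delta\le\eps d/(10h)$ heavy vertices. A \emph{block} is a nonempty set of at most $K$ vertices, and it is \emph{light} if it contains no heavy vertex. The server does not know which blocks are light.

\subsection{Estimating the Conditional Entropy of a Small Block}

Our subroutine predicts a block $B$ from the remaining variables. Let $\cF_B$ be the set of \emph{features} $\phi(x)=\mathbf 1[x_e=a]$, where $e\subseteq V$ meets $B$, $|e|\le r$ and $a\in\Sigma^e$. Because $e$ must meet $B$, we have $|\cF_B|\le q^rKd^{r-1}$. This is where the exponent $r-1$ comes from. For $w\in\mathbb R^{\cF_B}$ and $y\in\Sigma^B$ define
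\[
U_w(x)=\sum_{\phi}w_\phi\phi(x),\qquad
Q_w(y\mid x_{-B})=\frac{e^{U_w(y,x_{-B})}}{\sum_{y'}e^{U_w(y',x_{-B})}},
\]
and let $\cL_B(w)=\E[-\log Q_w(X_B\mid X_{-B})]$. This loss is convex, and $-\partial\cL_B/\partial w_\phi$ is the mean of
\[
\Psi_{w,\phi}(x)=\phi(x)-\sum_yQ_w(y\mid x_{-B})\,\phi(y,x_{-B})\in[-1,1].
\]

The true log-potentials may be huge or infinite. We show that for a light block they can be replaced, at a loss of $\gamma$, by weights of $\ell_1$ norm at most $\Lambda$, where
\[
m=\big(qK(\Delta+1)\big)^r,\qquad
\theta=\Big(\frac{\gamma}{2q^K(m+1)!}\Big)^2,\qquad
\Lambda=(m+1)!\,\log\frac1\theta .
\]
Algorithm~\ref{alg:fit} minimizes the loss over this ball, adding one feature at a time. It finds each feature with the median elimination algorithm for multi-armed bandits \cite{EMM}. Let $t=r\lceil8\Lambda^2/\gamma\rceil$. Both $\Lambda$ and $t$ are at most $2^{\poly(K/\eps)}$.

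\begin{algorithm}[ht]
\caption{$\Fit(B)$}\label{alg:fit}
\begin{algorithmic}[1]
\State $w\gets0$.
\For{$k=0,\dots,\lceil8\Lambda^2/\gamma\rceil-1$}
\State Using reports, find $(\phi,\sigma)\in\cF_B\times\{\pm1\}$ that maximizes $\E[\sigma\Psi_{w,\phi}(X)]$ within $\gamma/\Lambda$.
\State $w\gets w+\frac2{k+2}(\sigma\Lambda\mathbf e_\phi-w)$, where $\mathbf e_\phi$ is a standard basis vector.
\EndFor
\State Using reports, compute an estimate $\hat\cL$ of $\cL_B(w)$ with error at most $\gamma$.
\State Let $T(B)$ be the set of vertices outside $B$ that occur in a feature with $w_\phi\neq0$.
\State Return $T(B)$ and $\hg(B)=\min\{h,\hat\cL+\gamma\}$.
\end{algorithmic}
\end{algorithm}

We call the output \emph{good} if $\hg(B)\ge g(B)$ and, in case $B$ is light, also
\begin{equation}\label{eq:good}
\hg(B)\le g(B)+5\gamma\qquad\text{and}\qquad H(X_B\mid X_{T(B)})\le g(B)+5\gamma .
\end{equation}

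\begin{theorem}\label{thm:fit}
For every block $B$ and $\beta\in(0,1)$, Algorithm~\ref{alg:fit} can be implemented with $2^{\poly(K/\eps)}d^{r-1}\alpha^{-2}\log\frac2\beta$ reports and operations so that its output is good with probability at least $1-\beta$. The bounds $|T(B)|\le t$ and $\hg(B)\le h$ always hold.
\end{theorem}

This guarantee is weak in two ways. The set $T(B)$ need not contain any neighbor of $B$. And if $B$ is not light, then $\hg(B)$ may be far too large.

\subsection{Our Algorithm for Hyperfinite Fields}

Imagine that $\Fit$ has been run once on every block. The server will compute only a constant number of entries of this table.

We first use the table to define a new graph. Let $\cB(i)$ be the smallest family of blocks that contains $\{i\}$, and contains $B\cup\{j\}$ whenever $B\in\cB(i)$, $|B|<K$ and $j\in T(B)$. Let $F(i)$ be the union of these blocks. Both $|\cB(i)|$ and $|F(i)|$ are at most $D=t^K$. The \emph{mutual graph} $\Gamma$ joins distinct vertices $i$ and $j$ when
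\[
j\in F(i)\quad\text{and}\quad i\in F(j).
\]
Its degrees are less than $D$, whatever the degrees of $G$ are, and the neighbors of a vertex can be listed with at most $D^2$ calls to $\Fit$. Let $\cC$ be the set of blocks that are cliques of $\Gamma$, including singletons. Each vertex lies in at most $D^K$ of them.

The graph $\Gamma$ may look nothing like $G$. Our main structural result (Lemma~\ref{lem:partition}) is that it nevertheless contains disjoint cliques whose values of $g$ add up to nearly $H(X)$. Conversely, no fractional packing of blocks has total $g$-value above $H(X)$. A packing also covers each heavy vertex at most once, so the unreliable values of $\hg$ contribute little to it. The entropy is therefore close to the value of a packing program on $\Gamma$.

We work with a smoothed dual of this program. For $S\subseteq V$ and a vector of \emph{prices} $p\in[0,h]^S$, write $p(B)=\sum_{j\in B}p_j$. For $i\in S$ let
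\begin{equation}\label{eq:phi}
\Phi^S_i(p)=p_i+\frac1b\log\Bigg(1+\sum_{B\in\cC:\ i\in B\subseteq S}\exp\Big(b\,\frac{\hg(B)-p(B)}{|B|}\Big)\Bigg),
\qquad b=\frac{10\log(1+D^K)}{\eps}.
\end{equation}
Put $\Phi_i^S=0$ for $i\notin S$, and $\Phi^S=\sum_i\Phi^S_i$. When all entries of the table are good, we prove that
\begin{equation}\label{eq:variational}
\Big|\min_{p\in[0,h]^S}\Phi^S(p)-g(S)\Big|\le\frac{3\eps d}{10}.
\end{equation}
This formula takes the place of the Chow--Liu identity. The minimum is nearly reached after $\poly(K/\eps)$ simultaneous updates of the prices, each of which looks only two steps away in $\Gamma$. Algorithm~\ref{alg:main} simulates these updates around a few random vertices.

\begin{algorithm}[ht]
\caption{Shannon entropy estimation for a hyperfinite Markov random field}\label{alg:main}
\begin{algorithmic}[1]
\State Let $R=\lceil20bh^2/\eps\rceil$ and $s=\lceil2000h^2/\eps^2\rceil$.
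\State Draw $i_1,\dots,i_s\in V$ independently and uniformly.
\State Explore the ball of radius $2R+1$ in $\Gamma$ around each $i_l$, and obtain $\hg(B)$ for every $B\in\cC$ inside one of these balls. Call $\Fit$ as needed, at most once per block.\label{line:explore}
\Statex \emph{No users are contacted after this point.}
\Function{Value}{$S$}\Comment{Only the prices needed in line~\ref{line:return} are computed}
\State $p^0\gets0$.
\For{$k=0,\dots,R-1$}
\State $p^{k+1}_j\gets p^k_j+\frac2{k+2}\big(h\cdot\mathbf 1[\partial_j\Phi^S(p^k)<0]-p^k_j\big)$ for $j\in S$.
\EndFor
\State \Return $\frac ds\sum_{l=1}^s\Phi^S_{i_l}(p^R)$.\label{line:return}
\EndFunction
\State Given $S\subseteq V$, estimate $H(X_S)$ by $\textsc{Value}(V)-\textsc{Value}(V\setminus S)$.
\State Let $\hH(S)$ be the median of this estimate over $O(\log\frac2\delta)$ independent runs.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
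Algorithm~\ref{alg:main} is sequentially interactive and $\alpha$-locally differentially private, and each user sends one bit. Its sample complexity and running time are at most
\[
2^{\poly(K/\eps)}\cdot\frac{d^{r-1}}{\alpha^2}\log\frac2\delta .
\]
If $X$ is a Markov random field of order $r$ on a graph satisfying \eqref{eq:assume}, then for every fixed $S\subseteq V$, and in particular for $S=V$,
\[
\Pr\big[\,|\hH(S)-H(X_S)|\le\eps d\,\big]\ge1-\delta .
\]
The interaction does not depend on $S$. Afterwards the server needs to keep only $2^{\poly(K/\eps)}\log\frac2\delta$ vertex names and numbers.
\end{theorem}

In the fingerprinting example, the data can thus be collected before it is known which attributes a website will read. Taking $\delta$ smaller handles many sets at once, and differences of the estimates give mutual informations between groups of attributes.

\subsection{Junction Trees, Minor-free Graphs and Lattices}

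Graphs of treewidth $k$ have average degree at most $2k$, and removing balanced separators recursively shows that they are $(\eta,O(k/\eta))$-hyperfinite. Planar graphs, and graphs that exclude any fixed minor, have bounded average degree and are $(\eta,O(1/\eta^2))$-hyperfinite \cite{LT,AST}. Subgraphs of the lattice $\mathbb Z^a$ are $(\eta,\lceil a/\eta\rceil^a)$-hyperfinite, as one sees by deleting a randomly shifted grid of hyperplanes. In each case \eqref{eq:assume} holds with $K=\poly(1/\eps)$.

\begin{corollary}\label{cor:classes}
The entropy can be estimated within $\eps d$ with probability $2/3$, using one $\alpha$-locally private bit per user, with sample complexity and running time
\begin{enumerate}[label=(\alph*)]
\item $2^{\poly(1/\eps)}d^k/\alpha^2$ for junction trees of any fixed width $k\ge1$;
\item $2^{\poly(1/\eps)}d/\alpha^2$ for fields of order two on planar graphs, on graphs excluding a fixed minor, and on subgraphs of a lattice of fixed dimension.
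\end{enumerate}
\end{corollary}

Without privacy constraints, one batch of samples can serve all the features at once.

\begin{corollary}\label{cor:nonprivate}
Under the assumptions of Theorem~\ref{thm:main}, the entropy can be estimated within $\eps d$ with probability $2/3$ from $2^{\poly(K/\eps)}\log d$ complete samples, in time $2^{\poly(K/\eps)}d^{r-1}\log d$.
\end{corollary}

\subsection{Lower Bounds}

Both of our lower bounds hold for fully interactive protocols with unlimited communication and computation. The first shows that the dependence on $d$ and $\alpha$ in Theorem~\ref{thm:main} is optimal. For comparison, it also bounds the cost of finding the structure.

\begin{theorem}\label{thm:lower}
Fix $r\ge2$ and let $d$ be sufficiently large. Consider the distributions that are uniform on $\{\pm1\}^d$ subject to parity constraints on disjoint sets of $r$ variables.
\begin{enumerate}[label=(\alph*)]
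\item An $\alpha$-locally private protocol that estimates the entropy of each of them within $d/(12r)$ with probability $2/3$ needs $\Omega(d^{r-1}/\alpha^2)$ users.
\item An $\alpha$-locally private protocol that, for each of them, lists at most $d$ sets that include in expectation at least half of the constrained sets needs $\Omega(d^r/\alpha^2)$ users.
\end{enumerate}
\end{theorem}

These distributions have treewidth at most $r-1$, and for $r=2$ they are limits of Ising models on matchings. So for every sufficiently small fixed $\eps$, the sample complexity is $\Theta(d^k/\alpha^2)$ for junction trees of width $k$ and $\Theta(d/\alpha^2)$ for planar Ising models.

The second bound shows that the factor $2^{\poly(K/\eps)}$ cannot be replaced by a polynomial.

\begin{theorem}\label{thm:exp}
There is a constant $c>0$ such that the following holds for all sufficiently small $\eps$ and all $d\ge d_0(\eps)$. Consider the Ising models whose graphs have average degree at most $1$ and components of at most $\eps^{-1/2}$ vertices. An $\alpha$-locally private protocol that estimates the entropy of each of them within $\eps d$ with probability $2/3$ needs at least $2^{c/\sqrt\eps}\,d/\alpha^2$ users.
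\end{theorem}

The proof builds a small Ising model in which some linear function of the spins is a uniform sign that is almost uncorrelated with every single spin. Pairwise interactions can tie together the signs of two copies of this model, which lowers the entropy. A protocol that has located one copy still has almost no way to find its partner.

\subsection{Comparison to Prior Work}

The closest result is the algorithm of \cite{BBGMS} for trees, with $\tilde O(d/(\alpha^2\eps^5))$ users. On trees it remains preferable to ours. Its dependence on $\eps$ is polynomial, and a user reads two coordinates, whereas our users read up to $K+t+r$. We know of no earlier locally private estimator with $o(d^r)$ users for junction trees of width at least two, or for planar Ising models. By Theorem~\ref{thm:lower}(b), no method that first recovers the structure can achieve this.

The sequential lower bound stated in \cite[Theorem 5.6]{BBGMS} concerns protocols that observe pairs of coordinates. Its instances are product distributions. These cannot force any growth in $d$, because their entropy can be estimated within $\eps d$ from $O(1/\eps^2)$ random coordinates. We therefore use different instances, in which the dependencies are hidden.

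\section{Conclusion and Future Work}

For Markov random fields of order $r$ on unknown sparse hyperfinite graphs, locally private entropy estimation at small fixed accuracy takes $\Theta(d^{r-1}/\alpha^2)$ users. No assumption is needed that would make the graph identifiable.

Our constants are far too large for practical use. Theorem~\ref{thm:exp} explains this in general, but its graphs have treewidth that grows with $1/\eps$. We do not know whether $\poly(1/\eps)\,d^k/\alpha^2$ users suffice for fixed treewidth $k\ge2$. We have also assumed that the data follow the model, and have not estimated the score of the best junction tree for an arbitrary distribution. Finally, the right exponent for sparse graphs that are not hyperfinite, such as expanders, remains open.

\begin{thebibliography}{99}

\bibitem{AST} N. Alon, P. Seymour, and R. Thomas. A separator theorem for graphs with an excluded minor and its applications. In \emph{STOC}, 1990.

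\bibitem{BBGMS} G. Bravo-Hermsdorff, R. Busa-Fekete, M. Ghavamzadeh, A. Mu\~noz Medina, and U. Syed. Private and communication-efficient algorithms for entropy estimation. In \emph{NeurIPS}, 2022. Corrected version: arXiv:2305.07751.

\bibitem{Bresler} G. Bresler. Efficiently learning Ising models on arbitrary graphs. In \emph{STOC}, 2015.

\bibitem{BCLZ} S. Burova, F. Calvillo, G. Lugosi, and P. Zwiernik. Testing properties of trees in graphical models with covariance queries. arXiv:2605.15996, 2026.

\bibitem{CRT} B. Chazelle, R. Rubinfeld, and L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. In \emph{ICALP}, 2001.

\bibitem{CG} A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. In \emph{NIPS}, 2007.

\bibitem{ChLi68} C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory}, 14(3):462--467, 1968.

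\bibitem{DR} J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In \emph{COLT}, 2019.

\bibitem{EMM} E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem{GS} R. L. Graham and N. J. A. Sloane. Anti-Hadamard matrices. \emph{Linear Algebra and its Applications}, 62:113--137, 1984.

\bibitem{HKM} L. Hamilton, F. Koehler, and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In \emph{NIPS}, 2017.

\bibitem{HKNO} A. Hassidim, J. Kelner, H. Nguyen, and K. Onak. Local graph partitions for approximation and testing. In \emph{FOCS}, 2009.

\bibitem{Issartel} Y. Issartel. Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums. arXiv:2611.25063, 2026.

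\bibitem{Jaggi} M. Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem{JKM} V. Jain, F. Koehler, and E. Mossel. The vertex sample complexity of free energy is polynomial. In \emph{COLT}, 2018.

\bibitem{JS} K. Jung and D. Shah. Local approximate inference algorithms. arXiv:cs/0610111, 2006.

\bibitem{KLNRS} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40(3):793--826, 2011.

\bibitem{KM} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In \emph{FOCS}, 2017.

\bibitem{KMW} F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. In \emph{SODA}, 2006.

\bibitem{LZ} M. Lelarge and H. Zhou. Sublinear-time algorithms for monomer-dimer systems on bounded degree graphs. arXiv:1208.3629, 2012.

\bibitem{LT} R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. \emph{SIAM Journal on Computing}, 9(3):615--627, 1980.

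\bibitem{MT} M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. \emph{IEEE Transactions on Information Theory}, 56(6):2699--2713, 2010.

\bibitem{MTT} S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. \emph{Journal of the Franklin Institute}, 271(5):376--418, 1961.

\bibitem{NB} M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. In \emph{UAI}, 2004.

\bibitem{NS} I. Newman and C. Sohler. Every property of hyperfinite graphs is testable. \emph{SIAM Journal on Computing}, 42(3):1095--1112, 2013.

\bibitem{PR} M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theoretical Computer Science}, 381:183--196, 2007.

\bibitem{Srebro} N. Srebro. Maximum likelihood bounded tree-width Markov networks. \emph{Artificial Intelligence}, 143(1):123--138, 2003.

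\bibitem{ZKKW} H. Zhang, G. Kamath, J. Kulkarni, and Z. S. Wu. Privately learning Markov random fields. In \emph{ICML}, 2020.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem \ref{thm:fit}}

We first show that bounded weights suffice.

\begin{lemma}\label{lem:weights}
For every light block $B$ there is a $w$ with $\|w\|_1\le\Lambda$ and $\cL_B(w)\le g(B)+\gamma$.
\end{lemma}

\begin{proof}
The block $B$ and its neighbors comprise at most $K(\Delta+1)$ vertices. We use only the features supported on these vertices, of which there are at most $m$.

Let $z$ range over the values of $X_{-B}$ that have positive probability. Let $P(y\mid z)$ be the conditional law of $X_B$, let $y_z$ be a most likely value, and put
\[
\rho(y,z)=P(y\mid z)/P(y_z\mid z)\in[0,1].
\]
Consider the following linear system in $w$, with one constraint for each pair $(y,z)$:
\begin{align*}
U_w(y,z)-U_w(y_z,z)&=\log\rho(y,z)&&\text{if }\rho(y,z)\ge\theta,\\
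U_w(y,z)-U_w(y_z,z)&\le\log\theta&&\text{if }\rho(y,z)<\theta.
\end{align*}
The system is feasible. Indeed, $P(y\mid z)$ is proportional to the product of the potentials that meet $B$. Replace the zero values of these potentials by a small positive number, and let $w$ consist of the logarithms of the resulting values. The left side then equals $\log\rho(y,z)$ whenever $\rho(y,z)>0$. Otherwise it tends to $-\infty$ as the small number tends to zero.

All coefficients lie in $\{-1,0,1\}$, and all right sides lie in $[\log\theta,0]$. A minimal face of a nonempty polyhedron is the solution set of a subsystem taken with equality. Choose a maximal nonsingular square submatrix of that subsystem, and set the variables outside it to zero. Its determinant is a nonzero integer, so Cramer's rule gives a feasible $w$ with $\|w\|_\infty\le m!\log(1/\theta)$. Hence $\|w\|_1\le\Lambda$.

Fix $z$ and let $\rho'(y,z)=\exp(U_w(y,z)-U_w(y_z,z))\ge e^{-\Lambda}$. Then
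\[
\KL\big(P(\cdot\mid z)\,\|\,Q_w(\cdot\mid z)\big)
=\sum_yP(y\mid z)\log\frac{\rho(y,z)}{\rho'(y,z)}+\log\frac{\sum_y\rho'(y,z)}{\sum_y\rho(y,z)} .
\]
In the first sum the terms with $\rho\ge\theta$ vanish, and each other term is at most $\theta\Lambda$. The last logarithm is at most $q^K\theta$, because $\sum_y\rho\ge1$ and $\sum_y\rho'\le\sum_y\rho+q^K\theta$. Since $\log(1/\theta)\le\theta^{-1/2}$, the divergence is at most
\[
q^K\theta(\Lambda+1)\le2q^K(m+1)!\sqrt\theta=\gamma .
\]
Its average over $z$ is $\cL_B(w)-g(B)$.
\end{proof}

The next lemma is the standard analysis of the Frank--Wolfe method (see \cite{Jaggi}). We will use it twice.

\begin{lemma}\label{lem:fw}
Let $f$ be smooth and convex on a compact convex set $\mathcal D$. Suppose that for all $u,v\in\mathcal D$ the second derivative of $a\mapsto f(u+a(v-u))$ is at most $C$ on $[0,1]$. Let $u_0\in\mathcal D$ and $u_{k+1}=u_k+\frac2{k+2}(v_k-u_k)$, where $v_k$ minimizes $\langle\nabla f(u_k),\cdot\rangle$ over $\mathcal D$ within $\zeta$. Then for $k\ge1$,
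\[
f(u_k)\le\min_{\mathcal D} f+\zeta+\frac{2C}{k+2}.
\]
\end{lemma}

\begin{proof}
Put $a_k=f(u_k)-\min f-\zeta$. Convexity gives $\langle\nabla f(u_k),v_k-u_k\rangle\le-a_k$. By Taylor's theorem, $a_{k+1}\le\frac k{k+2}a_k+\frac{2C}{(k+2)^2}$. Thus $a_1\le C/2$, and the claim follows by induction from $\frac{k+1}{(k+2)^2}\le\frac1{k+3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fit}]
Given $N$ arms with independent rewards in $[-1,1]$, median elimination \cite{EMM} makes $O(N\xi^{-2}\log\frac2{\beta'})$ pulls. With probability at least $1-\beta'$ it returns an arm whose mean is within $\xi$ of the largest. With linear-time selection, its running time is proportional to the number of pulls. We apply it to the $2|\cF_B|$ arms $(\phi,\sigma)$, where a pull is a report of $\sigma\Psi_{w,\phi}$, with $\xi=\lambda\gamma/\Lambda$ and $\beta'=\beta/(2t)$.

Every iterate has $\|w\|_1\le\Lambda$, so $0\le-\log Q_w\le\Lambda+h$. By Hoeffding's inequality, $O((\Lambda+h)^2(\lambda\gamma)^{-2}\log\frac2\beta)$ reports of $-\log Q_w/(\Lambda+h)$ give $\hat\cL$ with failure probability at most $\beta/2$. Each step adds at most one feature. Hence $|T(B)|\le t$, and every reported function can be evaluated in $2^{\poly(K/\eps)}$ operations. This proves the resource bounds.

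With probability at least $1-\beta$ all of these steps succeed, and we assume that they do. The predictor $Q_w$ depends on $x_{-B}$ only through $x_{T(B)}$, so
\begin{equation}\label{eq:loss}
\cL_B(w)\ge H(X_B\mid X_{T(B)})\ge g(B).
\end{equation}
Since also $g(B)\le h$, we get $\hg(B)\ge g(B)$.

The second derivative of $\cL_B$ in a direction $v-u$ is an average of conditional variances of $U_{v-u}$. For $u,v$ in the $\ell_1$ ball of radius $\Lambda$, it is at most $4\Lambda^2$. Lemma~\ref{lem:fw} with $\zeta=\gamma$ shows that the final $w$ minimizes $\cL_B$ over this ball within $2\gamma$. If $B$ is light, Lemma~\ref{lem:weights} then gives $\cL_B(w)\le g(B)+3\gamma$. Together with \eqref{eq:loss} and $\hg(B)\le\cL_B(w)+2\gamma$, this proves \eqref{eq:good}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

In the next two lemmas we fix a table in which every entry is good. We set $g(\emptyset)=\hg(\emptyset)=0$.

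\begin{lemma}\label{lem:partition}
There is a family $\mathcal A\subseteq\cC$ of pairwise disjoint blocks such that for every $S\subseteq V$,
\[
\sum_{A\in\mathcal A}g(A\cap S)\ge g(S)-\frac{3\eps d}{10}.
\]
\end{lemma}

\begin{proof}
Let $Z$ consist of the heavy vertices and the deleted set provided by \eqref{eq:assume}. Then $|Z|\log q\le\eps d/5$, and every component of $G-Z$ is a light block. Fix a component $C$. For $B\subseteq C$ define
\[
c(B)=I(X_B;X_{C\setminus B}\mid X_{-C})=H(X_B\mid X_{-C})-g(B).
\]
The function $c$ is nonnegative and satisfies $c(B)=c(C\setminus B)$. It is submodular, being the sum of the submodular functions $H(X_B\mid X_{-C})$ and $H(X_{C\setminus B}\mid X_{-C})$ and a constant. Consequently
\begin{equation}\label{eq:intersect}
c(B\cap B')\le c(B)+c(B').
\end{equation}

\emph{Every vertex finds a nearly independent set.} Let $i\in C$. Start with $B=\{i\}$, and as long as $T(B)$ meets $C$, add one vertex of $T(B)\cap C$ to $B$. Since $T(B)$ is disjoint from $B$, we have $|B|<|C|\le K$ before each addition. The process therefore ends with a block $B_i\in\cB(i)$ such that
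\[
i\in B_i\subseteq C\qquad\text{and}\qquad T(B_i)\cap C=\emptyset .
\]
This block is light, so \eqref{eq:good} gives
\[
c(B_i)\le H(X_{B_i}\mid X_{T(B_i)})-g(B_i)\le5\gamma .
\]

\emph{The atoms of these sets are cliques.} Call $i,j\in C$ equivalent if they belong to exactly the same sets $B_l$, $l\in C$. An equivalence class $A$ is an intersection of at most $K$ sets, each of the form $B_l$ or $C\setminus B_l$. By \eqref{eq:intersect},
\[
c(A)\le5K\gamma=\eps/10.
\]
If $i$ and $j$ are equivalent, then $i\in B_i$ implies $j\in B_i\subseteq F(i)$, and in the same way $i\in F(j)$. Hence $A\in\cC$. Let $\mathcal A$ consist of the classes of all components.

\emph{The atoms carry the entropy.} By the chain rule and subadditivity,
\[
g(S)\le|Z|\log q+\sum_{A\in\mathcal A}H(X_{A\cap S}\mid X_{-S},X_Z).
\]
Let $A$ be a class of the component $C$. The components are conditionally independent given $X_Z$, so
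\begin{align*}
H(X_{A\cap S}\mid X_{-S},X_Z)
&=H(X_{A\cap S}\mid X_{-C},X_{C\setminus S})\\
&=g(A\cap S)+I\big(X_{A\cap S};X_{(C\setminus A)\cap S}\mid X_{-C},X_{C\setminus S}\big)\\
&\le g(A\cap S)+c(A).
\end{align*}
The last step is the chain rule for mutual information, applied to both arguments of $c(A)$. There are at most $d$ classes, so the total error is at most $\eps d/5+\eps d/10$.
\end{proof}

\begin{lemma}\label{lem:variational}
Inequality \eqref{eq:variational} holds for every $S\subseteq V$.
\end{lemma}

\begin{proof}
For the lower bound, take any $p\in[0,h]^S$. Every $\Phi^S_i(p)$ is nonnegative. If $i\in A\cap S$ with $A\in\mathcal A$, then $A\cap S\in\cC$, and we keep only this term inside the logarithm in \eqref{eq:phi}. We obtain
\[
\Phi^S(p)\ge\sum_{A\in\mathcal A}\ \sum_{i\in A\cap S}\Big(p_i+\frac{\hg(A\cap S)-p(A\cap S)}{|A\cap S|}\Big)
=\sum_{A\in\mathcal A}\hg(A\cap S).
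\]
Since $\hg\ge g$, Lemma~\ref{lem:partition} shows that this is at least $g(S)-3\eps d/10$.

For the upper bound, let $H_j=H(X_j\mid X_{-S},X_{S\cap[j-1]})$ for $j\in S$, so that $\sum_{j\in S}H_j=g(S)$. Set $p^*_j=h$ if $j$ is heavy, and $p^*_j=H_j+5\gamma$ otherwise. As $K\ge2$, we have $p^*\in[0,h]^S$.

We claim that $\hg(B)\le p^*(B)$ for every block $B\subseteq S$. If $B$ contains a heavy vertex, this follows from $\hg(B)\le h$. If $B$ is light, then
\[
\hg(B)-5\gamma\le g(B)=\sum_{j\in B}H(X_j\mid X_{-B},X_{B\cap[j-1]})\le\sum_{j\in B}H_j,
\]
because conditioning reduces entropy. So at $p^*$ all exponents in \eqref{eq:phi} are nonpositive, and
\[
\Phi^S(p^*)\le p^*(S)+\frac{d\log(1+D^K)}b
\le g(S)+5\gamma d+h\cdot\frac{\eps d}{10h}+\frac{\eps d}{10}
\le g(S)+\frac{3\eps d}{10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each user sends one report, which gives the claims about privacy, interaction and communication. We now analyze one run.

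\emph{Locality and cost.} The term $\Phi^S_i$ involves only cliques that contain $i$. Hence $\partial_j\Phi^S$ involves only prices and cliques within distance two of $j$ in $\Gamma$. By induction, $p^k_j$ is determined by $S$, the ball of radius $2k$ around $j$, and the values of $\hg$ in that ball. So $\Phi^S_i(p^R)$ can be computed from the ball of radius $2R+1$ around $i$. Line~\ref{line:explore} thus collects everything that is needed, for every $S$.

Such a ball has at most $D^{2R+1}$ vertices. Whatever the entries of the table are, line~\ref{line:explore} calls $\Fit$ at most
\[
N_0=sD^{2R+1}(D^2+D^K)
\]
times. We have $\log D=\poly(K/\eps)$, so $b$ and $R$ are polynomial in $K/\eps$, and $N_0\le2^{\poly(K/\eps)}$. We run each call with $\beta=1/(10N_0)$. The bounds on users, time and retained data follow from Theorem~\ref{thm:fit}.

\emph{Accuracy on a good table.} Along a segment in $[0,h]^S$ parametrized by $[0,1]$, each quantity $(\hg(B)-p(B))/|B|$ is affine with slope in $[-h,h]$. The second derivative of $\Phi^S_i$ is $b$ times a variance of these slopes, where the constant term $1$ has slope zero. So $\Phi^S$ is convex and satisfies the hypothesis of Lemma~\ref{lem:fw} with $C=bh^2d$. This constant depends on the degree bound $D$ only logarithmically, which is why few updates suffice.

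The vector with entries $h\cdot\mathbf 1[\partial_j\Phi^S<0]$ minimizes the linearization over the box exactly. Therefore
\[
0\le\Phi^S(p^R)-\min\Phi^S\le\frac{2bh^2d}{R+2}\le\frac{\eps d}{10}.
\]
Given the table and $S$, the vector $p^R$ does not depend on $i_1,\dots,i_s$, and $0\le\Phi^S_i(p^R)\le3h$. By Hoeffding's inequality, $\textsc{Value}(S)$ is within $\eps d/10$ of $\Phi^S(p^R)$ with probability at least $0.95$. By Lemma~\ref{lem:variational} it is then within $\eps d/2$ of $g(S)$. Applying this to $V$ and $V\setminus S$, the run estimates $H(X_S)$ within $\eps d$ with probability at least $0.9$.

\emph{Entries that are not good.} Different calls to $\Fit$ use different users. We may therefore draw the whole table in advance, with independent entries, independently of $i_1,\dots,i_s$. Form a repaired table by replacing each entry that is not good by a fixed good output for that block. The runs on the two tables coincide until an entry that is not good is read. Given the past, each newly read entry fails to be good with probability at most $\beta$. So the runs differ with probability at most $N_0\beta=0.1$.

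A run on the actual table thus succeeds with probability at least $0.8$. The median of $O(\log\frac2\delta)$ independent runs succeeds with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nonprivate}]
Replace each use of median elimination by the empirical means of all the functions $\Psi_{w,\phi}$ on one new batch of $O(\Lambda^2\gamma^{-2}\log(2|\cF_B|/\beta'))$ samples. Hoeffding's inequality and a union bound give the same guarantee. Compute $\hat\cL$ as an empirical mean too. The rest of the analysis is unchanged.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Fix an $\alpha$-locally private protocol with $n$ users. We include the public randomness in the transcript $\tau$. We write the proofs for discrete transcripts; in general, probabilities are replaced by densities.

Each message of a user depends only on that user's sample and private randomness, and on the earlier transcript. So the probability of $\tau$ given the samples is a product with one factor per user. By privacy, each factor varies by a ratio of at most $e^\alpha\le1+2\alpha$. After dividing each factor by its minimum, we can write the law of the transcript under a data distribution $P$ as
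\begin{equation}\label{eq:product}
M_P(\tau)=A(\tau)\prod_{u=1}^n\big(1+\E_Pf_{u,\tau}\big),\qquad 0\le f_{u,\tau}\le e^\alpha-1\le2\alpha ,
\end{equation}
where $A$ and the functions $f_{u,\tau}$ do not depend on $P$.

\begin{lemma}\label{lem:mixture}
Let $P'$ be a random distribution whose average is $P$, and put
\[
W(\tau)=\sum_{u=1}^n\E\Big[\big(\E_{P'}f_{u,\tau}-\E_Pf_{u,\tau}\big)^2\Big],
\]
where the outer expectation is over the choice of $P'$. Then
\[
\E\big[\KL(M_P\|M_{P'})\big]\le\E_{\tau\sim M_P}W(\tau),\qquad
\TV\big(M_P,\E[M_{P'}]\big)\le\E_{\tau\sim M_P}\min\{1,W(\tau)\}.
\]
\end{lemma}

\begin{proof}
Fix $\tau$. By \eqref{eq:product}, $M_{P'}(\tau)/M_P(\tau)=\prod_u(1+z_u)$, where
\[
z_u=\frac{\E_{P'}f_{u,\tau}-\E_Pf_{u,\tau}}{1+\E_Pf_{u,\tau}}.
\]
Each $z_u$ has mean zero and satisfies $1+z_u\ge1/e$. In this range $\log(1+z)\ge z-z^2$. Hence $\E\log(M_{P'}(\tau)/M_P(\tau))\ge-W(\tau)$, which gives the first claim. By Jensen's inequality, $\E[M_{P'}(\tau)]\ge e^{-W(\tau)}M_P(\tau)$. The total variation distance is therefore at most $\E_{\tau\sim M_P}[1-e^{-W(\tau)}]$, which gives the second.
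\end{proof}

Suppose that $\xi_1,\dots,\xi_N$ are functions of the sample that are independent uniform signs under $P$. Write $\xi^I=\prod_{i\in I}\xi_i$. Let $\cM$ be a uniformly random family of $m\le N/(2r)$ disjoint $r$-subsets of $[N]$, and let $s\in\{\pm1\}^\cM$ be uniform. Let $P_{\cM,s}$ be $P$ conditioned on $\xi^e=s_e$ for all $e\in\cM$. We say that $P_{\cM,s}$ is obtained by \emph{planting} $m$ constraints.

\begin{lemma}\label{lem:plant}
For every $\cM$, the average of $P_{\cM,s}$ over $s$ is $P$, and for every function $f$,
\[
\E_s\big(\E_{P_{\cM,s}}f-\E_Pf\big)^2=\sum_I\big(\E_P[f\xi^I]\big)^2,
\]
where $I$ ranges over the nonempty unions of members of $\cM$. For $1\le j\le m$, the unions of at least $j$ members contribute at most $\kappa_j\E_P[f^2]$ in expectation over $\cM$, where
\[
\kappa_j=\binom mj\Big/\binom N{rj}.
\]
\end{lemma}

\begin{proof}
The density of $P_{\cM,s}$ with respect to $P$ is $\prod_{e\in\cM}(1+s_e\xi^e)$. Expanding the product and averaging over $s$ gives the first two claims.

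A fixed set of size $rj$ is a union of members of $\cM$ with probability $\kappa_j$. For $j<m$,
\[
\frac{\kappa_{j+1}}{\kappa_j}=\frac{r(m-j)}{N-r(j+1)+1}\prod_{l=1}^{r-1}\frac{rj+l}{N-rj-l+1}\le1,
\]
since every numerator is at most $N/2$ and every denominator is at least $N/2$. The functions $\xi^I$ are orthonormal under $P$, so Bessel's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Let $P$ be uniform on $\{\pm1\}^d$, let $\xi_i=x_i$, and plant $m=\lfloor d/(2r)\rfloor$ constraints. This lowers the entropy by $m\log2>d/(6r)$. An accurate protocol must therefore satisfy $\TV(M_P,\E[M_{P_{\cM,s}}])\ge1/3$. By Lemmas~\ref{lem:mixture} and~\ref{lem:plant}, this distance is at most $4n\alpha^2\kappa_1=O(n\alpha^2/d^{r-1})$.

(b) Order the $m$ planted constraints at random. The set $e$ of the last one must be listed with probability at least $1/2$. Condition on the other constraints, and let $P$ be the distribution that they define. The actual distribution $P'$ is obtained from $P$ by planting one constraint on the $d'\ge d/2$ unconstrained coordinates. By the two lemmas,
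\[
\E[\KL(M_P\|M_{P'})]\le4n\alpha^2\Big/\binom{d'}r .
\]
Under $M_P$ the list is independent of $e$, and contains it with probability at most $d/\binom{d'}r=O(1/d)$. By the inequalities of Pinsker and Jensen,
\[
\frac12\le O(1/d)+\sqrt{2n\alpha^2\Big/\binom{d'}r},
\]
and so $n=\Omega(d^r/\alpha^2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:exp}}

We begin with the small model, which we call a \emph{gadget}.

\begin{lemma}\label{lem:gadget}
For every $L\ge5$ there are a distribution $\mu$ on $\{\pm1\}^L$ and a linear function $\ell$ with the following properties, where $Y\sim\mu$.
\begin{enumerate}[label=(\roman*)]
\item $Y$ and $-Y$ have the same law, and $\ell(Y)\in\{\pm1\}$.
\item $|\E[\ell(Y)Y_j]|\le\sigma$ for every coordinate $j$, where $\sigma=4\cdot0.7^{L-1}$.
\item The distribution $\mu$ is a limit of Ising models. For each sign $s$, so is $\mu\otimes\mu$ conditioned on $\ell(Y)\ell(Y')=s$.
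\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=L-1$, and index the coordinates by $0,\dots,k$. Define $v_0,\dots,v_k\in\{\pm1\}^L$ by
\[
v_{t,0}=1,\qquad v_{t,j}=1-2\cdot\mathbf 1\big[t\in\{j,j+1,j+3\}\big]\quad(1\le j\le k).
\]
Then $v_0$ is the all-ones vector. The vectors $(v_0-v_t)/2$, $1\le t\le k$, vanish in coordinate $0$. On the other coordinates they form a triangular $0/1$ matrix with unit diagonal. It follows that the $v_t$ are a basis of $\mathbb R^L$. Write $y=\sum_t\nu_t(y)v_t$, where the $\nu_t$ are linear functions.

If $y\in\{\pm1\}^L$, then $(y-y_0v_0)/2$ is an integer vector that vanishes in coordinate $0$. So every $\nu_t(y)$ is an integer. Hence $\sum_t\nu_t(y)^2$ equals $1$ if $y=\pm v_t$ for some $t$, and is at least $2$ at all other points of $\{\pm1\}^L$.

Let $\omega\in(-0.7,-0.6)$ be the real root of $1+x+x^3$. Put $c_t=\omega^t$ for $1\le t\le k$, and $c_0=-\sum_{t\ge1}c_t>0$. Define
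\[
\mu(v_t)=\mu(-v_t)=\frac{|c_t|}{2\|c\|_1},\qquad \ell(y)=\sum_t\operatorname{sign}(c_t)\,\nu_t(y).
\]
Property (i) is immediate.

For (ii), we have $\E[\ell(Y)Y_j]=\sum_tc_tv_{t,j}/\|c\|_1$. The sum is zero for $j=0$. For $j\ge1$, the identities $\sum_tc_t=0$ and $\omega^j+\omega^{j+1}+\omega^{j+3}=0$ give
\[
\sum_tc_tv_{t,j}=2\sum_{t\in\{j+1,j+3\},\ t>k}\omega^t .
\]
This has absolute value at most $4|\omega|^{k+1}$, while $\|c\|_1\ge|\omega|$.

For (iii), consider the quadratic form $U_J(y)=\sum_t(\log|c_t|-J^2)\,\nu_t(y)^2$. As $J\to\infty$, the Ising model proportional to $\exp(U_J(y))$ tends to $\mu$. The Ising model proportional to $\exp(U_J(y)+U_J(y')+Js\,\ell(y)\ell(y'))$ tends to the conditioned product, because the terms of order $J^2$ dominate those of order $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Let $L=\lfloor1/(5\sqrt\eps)\rfloor$ and $a=1/(200L\sigma^2)$, so that $a=2^{\Omega(1/\sqrt\eps)}$. Suppose that an accurate protocol has $n\alpha^2\le ad$. We derive a contradiction as $d\to\infty$. In this proof, the constants in $O(\cdot)$ may depend on $\eps$.

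\emph{The instances.} Let $N=\lfloor d/(2L^2)\rfloor$. A \emph{placement} $\pi$ assigns the $NL$ coordinates of $N$ gadgets injectively to $[d]$, and attaches a sign to each. We choose it uniformly at random. Under $P_\pi$ the signed coordinates of the gadgets are independent draws from $\mu$, and all other coordinates are independent uniform signs. Let $\xi_i$ be the value of $\ell$ on gadget $i$. These are independent uniform signs. Let $P_{\pi,\cM,s}$ be obtained by planting $m=\lfloor N/4\rfloor$ constraints on them, with $r=2$. In the notation of Lemma~\ref{lem:plant}, $\kappa_1\le1/N$ and $\kappa_2=O(d^{-2})$.

By Lemma~\ref{lem:gadget}(iii), all of these distributions are limits of Ising models with components of at most $2L\le\eps^{-1/2}$ vertices and with degree sum at most $2NL^2\le d$. Planting preserves the marginal law of each gadget, and multiplies each surviving probability by $2^m$. It therefore lowers the entropy by exactly $m\log2$. This exceeds $2\eps d$ for large $d$, since $25\log 2>16$.

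Write $M_\pi$ and $M_{\pi,\cM,s}$ for the laws of the transcript. The protocol distinguishes the two families of approximating Ising models. Entropy and transcript laws are continuous in the data distribution, so
\begin{equation}\label{eq:far}
\TV\big(\E[M_\pi],\E[M_{\pi,\cM,s}]\big)\ge1/3 .
\end{equation}

\emph{Removing one gadget.} Let $\pi-i$ be the placement without gadget $i$, whose coordinates become uniform. It leaves $d'\ge d/2$ coordinates free. Given $\pi-i$, the placement $\pi_i$ of gadget $i$ is uniform on the free coordinates, with uniform signs. For $\psi:\{\pm1\}^L\to\mathbb R$ with Fourier coefficients $\hat\psi(I)$, let $\psi_i(x)$ be $\psi$ evaluated on the signed coordinates of gadget $i$.

Let $\mathcal O$ be either $\{1\}$ or $\{\xi_j:j\ne i\}$. For every $f$ with values in $[0,2\alpha]$ that does not depend on $\pi_i$, we claim that
\begin{equation}\label{eq:hide}
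\E_{\pi_i}\sum_{\chi\in\mathcal O}\big(\E_{P_{\pi-i}}[f\chi\psi_i]\big)^2
\le4\alpha^2\sum_I\hat\psi(I)^2\Big/\binom{d'}{|I|}.
\end{equation}
To see this, expand $\psi$ in the Fourier basis. Averaging over the signs removes the cross terms. The image of $I$ is a uniformly random set of $|I|$ free coordinates. The functions $\chi\prod_{l\in I'}x_l$, for $\chi\in\mathcal O$ and sets $I'$ of free coordinates, are orthonormal under $P_{\pi-i}$. Bessel's inequality now gives \eqref{eq:hide}.

\emph{Few gadgets are found.} From now on, draw $\pi$, then draw $\tau\sim M_\pi$, and draw $\cM$ independently of both. Call gadget $i$ \emph{exposed} if $M_\pi(\tau)>4M_{\pi-i}(\tau)$.

Take $\psi=2^L\mu-1$. The density of $P_\pi$ with respect to $P_{\pi-i}$ is $1+\psi_i$, and its average over $\pi_i$ is $1$. By Lemma~\ref{lem:gadget}(i), $\hat\psi(I)=0$ for $|I|\le1$. The other coefficients are at most $1$ in absolute value. Lemma~\ref{lem:mixture} and \eqref{eq:hide} with $\mathcal O=\{1\}$ give
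\[
\E[\KL(M_{\pi-i}\|M_\pi)]=O(n\alpha^2/d^2)=O(1/d).
\]
If $i$ is exposed, then $M_\pi(\tau)\le4\big(\sqrt{M_\pi(\tau)}-\sqrt{M_{\pi-i}(\tau)}\big)^2$. The sum of these squares over $\tau$ is at most the KL divergence. So each gadget is exposed with probability $O(1/d)$, and the number $N^*$ of exposed gadgets has mean $O(1)$. The probability that some pair in $\cM$ consists of two exposed gadgets is therefore at most
\begin{equation}\label{eq:both}
\E\min\{1,\kappa_1(N^*)^2\}\le\sqrt{\kappa_1}\,\E N^*=O(d^{-1/2}).
\end{equation}

\emph{The other pairs reveal little.} For fixed $\pi$ and $\cM$, apply Lemmas~\ref{lem:mixture} and~\ref{lem:plant} to the mixture over $s$. By convexity, the distance in \eqref{eq:far} is at most $\E\min\{1,W\}$, where
\[
W=\sum_{u=1}^n\sum_I\big(\E_{P_\pi}[f_{u,\tau}\xi^I]\big)^2
\]
and $I$ ranges over the nonempty unions of pairs in $\cM$. The unions of two or more pairs contribute at most $4n\alpha^2\kappa_2=O(1/d)$ in expectation. Outside the event in \eqref{eq:both}, the single pairs contribute at most
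\[
W_1=\sum_u\sum_i\mathbf 1[i\text{ is not exposed}]\sum_{j\ne i}\mathbf 1\big[\{i,j\}\in\cM\big]\big(\E_{P_\pi}[f_{u,\tau}\xi_i\xi_j]\big)^2 .
\]
Now take $\psi=2^L\mu\ell$, so that $\E_{P_\pi}[f\xi_i\xi_j]=\E_{P_{\pi-i}}[f\xi_j\psi_i]$. By Lemma~\ref{lem:gadget}, $\hat\psi(\emptyset)=0$ and $|\hat\psi(I)|\le\sigma$ for $|I|=1$. All other coefficients are at most $1$ in absolute value.

If $i$ is not exposed, then $M_\pi(\tau)\le4M_{\pi-i}(\tau)$, and the right side does not depend on $\pi_i$. Averaging over $\cM$ and applying \eqref{eq:hide} with $\mathcal O=\{\xi_j:j\ne i\}$, we get
\begin{align*}
\E W_1&\le4\kappa_1\sum_u\sum_i\E_{\pi-i}\sum_\tau M_{\pi-i}(\tau)\,
\E_{\pi_i}\sum_{j\ne i}\big(\E_{P_{\pi-i}}[f_{u,\tau}\xi_j\psi_i]\big)^2\\
&\le4\kappa_1nN\cdot4\alpha^2\Big(\frac{2L\sigma^2}d+O(d^{-2})\Big)\\
&\le32aL\sigma^2+O(1/d).
\end{align*}
Since $32aL\sigma^2=0.16$, the distance in \eqref{eq:far} is at most $0.16+O(d^{-1/2})$. This is less than $1/3$ for large $d$, a contradiction.
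\end{proof}

\end{document}
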